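# A Phase Transition in the Approximability of Polarized Community Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Polarized community discovery asks for $k$ cohesive and mutually hostile groups in a signed network, leaving the other vertices neutral. The objective of Aronsson and Chehreghani has two parameters: a weight $\alpha$ on inter-cluster edges, set to $1/(k-1)$ by a counting heuristic, and a penalty $\beta$ on squared cluster sizes. We determine how well this objective can be approximated, up to polylogarithmic factors, for every fixed $k$ and $\alpha$. The heuristic value of $\alpha$ turns out to be a computational phase transition. Without the penalty, the problem has a constant-factor approximation above this value and an $O(\log n)$-approximation at it. At every fixed value below it, the problem is hard to approximate within $n^{2-\varepsilon}$. At and above the transition, the penalty changes the optimal ratio to $(1+\beta n)^2$. The lower bounds hold for unweighted networks under standard complexity assumptions. We also obtain consequences for the polarity objective and a tight inapproximability bound for optimal quasi-cliques.

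## 1 Introduction

A signed network records which pairs of objects are friendly and which are hostile. Partitioning such a network so that the clusters agree with the signs is the *correlation clustering* (CC) problem [4]. In *polarized community discovery* (PCD), objects may also stay neutral, so the algorithm must choose which part of the network to cluster [7, 11, 22].

Aronsson and Chehreghani [2] formulate PCD with three terms: the similarity inside clusters, $\alpha$ times the hostility between clusters, and a penalty of $\beta$ times the sum of squared cluster sizes. Following Tzeng et al. [22], they take $\alpha=1/(k-1)$ because there are about $k-1$ times as many inter-cluster pairs as intra-cluster pairs. They address the NP-hardness of exact optimization and the convergence of a local search method, LSPCD, but not the quality attainable in polynomial time. In their treatment, $\alpha$ and $\beta$ are modeling choices. We ask what these choices cost computationally.

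Earlier results cover one point of the parameter space and some neighboring problems. For $k=2$, $\alpha=1$ and $\beta=0$, PCD is quadratic programming over the hypercube. Charikar and Wirth [10] approximate this within $O(\log n)$, and Khot and O'Donnell [15] show that every constant ratio is Unique-Games-hard. For $\alpha=\beta=0$ and an unlimited number of clusters, Bullinger et al. [8] prove $n^{1-\varepsilon}$-hardness. That problem never rewards hostile edges, and this reward is the main obstacle to proving hardness for $\alpha>0$. For one cluster and no negative edges, the objective is essentially that of the *optimal quasi-clique* problem [21], which Konar and Sidiropoulos [16] proved NP-hard.

Our contributions are the following.

(i) We show that $\alpha=1/(k-1)$ is the exact boundary between constant-factor approximability and $n^{2-\varepsilon}$-hardness when $\beta=0$. Below it, no efficient algorithm does substantially better in the worst case than returning one edge.

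(ii) We determine the cost of the size penalty. At and above the boundary, the optimal ratio is $(1+\beta n)^2$ up to polylogarithmic factors.

(iii) We determine how the constant ratio diverges near the boundary. At distance $\gamma$ above it we achieve $O(\log(1/\gamma))$, and improving this order is Unique-Games-hard.

(iv) We extend the analysis to polarity, to optimal quasi-cliques, and to general interactions between clusters.

## 2 Problem Formulation

**Notation.** A signed network on $V=[n]$ is a symmetric matrix $A\in\{-1,0,1\}^{n\times n}$ with zero diagonal. We write $A(S,T)=\sum_{i\in S,j\in T}A_{i,j}$ and $A(S)=A(S,S)$, and we let $\|A\|_{\infty\to1}=\max_{x,y\in[-1,1]^n}x^\top Ay$. A clustering consists of disjoint, possibly empty, sets $S_1,\dots,S_k$. Their union $S$ has size $s$, and objects outside $S$ are neutral. The all-ones matrix is $J$, and $\log$ has base 2.

### 2.1 Polarized Community Discovery

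**Problem 1 ($k$-PCD [2]).** Find a clustering that maximizes
$$F_{\alpha,\beta}=\sum_{m}A(S_m)-\alpha\sum_{m\ne p}A(S_m,S_p)-\beta\sum_m|S_m|^2. \tag{1}$$

We fix $k\ge2$ and assume $0\le\alpha\le\bar\alpha$ and $0\le\beta\le\bar\beta<1/2$. This includes the value $\beta=0.4$ used in the synthetic experiments of [2]. Implicit constants may depend on $k,\bar\alpha,\bar\beta$, and on $\alpha$ in statements that fix it. The penalty may be any rational function $\beta(n)$ computable in time polynomial in $n$.

We assume that the network has a positive edge, so the optimum satisfies $\mathrm{OPT}\ge2-4\beta>0$. A *$\rho$-approximation* is a randomized polynomial-time algorithm that attains $\mathrm{OPT}/\rho$ with probability at least $2/3$.

Define
$$\alpha_c=\frac1{k-1},\qquad \gamma=(k-1)\alpha-1 .$$
A pair of objects in clusters $m$ and $p$ enters Eq. 1 with coefficient $Q_{m,p}$, where
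$$Q=(1+\alpha)I-\alpha J=(1+\alpha)\Big(I-\frac Jk\Big)-\frac\gamma kJ. \tag{2}$$
With $z_m=\mathbf 1_{S_m}-\mathbf 1_S/k$, this gives
$$F_{\alpha,0}=(1+\alpha)\sum_m z_m^\top Az_m-\frac\gamma kA(S). \tag{3}$$
In CC we have $S=V$, so the last term is constant and $\alpha$ does not affect the maximizers. With neutral objects this term varies, and its coefficient changes sign at $\alpha_c$.

### 2.2 The Optimal Approximation Ratio

The randomized exponential time hypothesis (rETH) states that no bounded-error algorithm decides 3-SAT on $v$ variables in time $2^{o(v)}$.

**Theorem 1.** Fix $k\ge 2$ and a rational $\alpha\ge0$. Let $D=n$ if $\alpha<\alpha_c$, and let $D=1+\beta n$ if $\alpha\ge\alpha_c$.

(a) Problem 1 has an $O(D^2)$-approximation if $\alpha\ne\alpha_c$, and an $O(D^2\log n)$-approximation if $\alpha=\alpha_c$.

(b) Suppose $D\ge n^b$ for some constant $b>0$ and all large $n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $D^{2-\varepsilon}$-approximation for any fixed $\varepsilon>0$.

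(c) Under rETH, there is a constant $K$ such that, if $D\ge\log^Kn$ for all large $n$, there is no $(D^2/\log^Kn)$-approximation.

For $\alpha<\alpha_c$, the lower bounds hold on complete signed networks. For $\alpha\ge\alpha_c$, they hold on networks without negative edges.

The table lists the ratios in part (a). Under rETH, each is optimal up to polylogarithmic factors.

| | $\alpha<\alpha_c$ | $\alpha=\alpha_c$ | $\alpha>\alpha_c$ |
|---|---|---|---|
| $\beta=O(1/n)$ | $n^2$ | $\log n$ | $1$ |
| $\beta=\Theta(n^{-a})$, $0\le a<1$ | $n^2$ | $n^{2-2a}\log n$ | $n^{2-2a}$ |

Proofs of all statements are in Appendix A.

## 3 Algorithms

We first show how to turn a vector into a clustering when $\alpha\ge\alpha_c$. We then apply this rounding to three vectors and keep the best result.

### 3.1 Rounding Vectors to Clusterings

By Eq. 2, spreading a set $U$ uniformly at random over the clusters earns $-(\gamma/k)A(U)$ in expectation. Placing $U$ in one cluster earns $A(U)$. When $\gamma\ge0$, a mixture of these two choices cancels the term $A(U)$.

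**Lemma 1.** Let $\alpha\ge\alpha_c$. Given $U\subseteq V$ and $x\in[-1,1]^n$ supported on $U$, a polynomial-time procedure $\mathrm{Round}(x,U)$ returns a clustering with $S=U$ such that:

(a) if $x^\top Ax\ge0$, then $F_{\alpha,0}\ge x^\top Ax/k$;

(b) if $x=0$, then $F_{\alpha,0}\ge\min(1,\gamma/k)\,|A(U)|$.

To pay for the size penalty, we also need a small solution whose value is linear in its size. The next lemma is a signed version of a Max-Cut bound of Erdős, Gyárfás and Kohayakawa [12].

**Lemma 2.** If every object of $U$ has a neighbor in $U$, one can find in polynomial time a vector $x\in[-1,1]^n$ supported on $U$ with $x^\top Ax\ge2|U|/3$.

### 3.2 Approximation Guarantee

If $\alpha<\alpha_c$, we round at $\alpha_c$ and treat the difference as an additional penalty. With $1/0=\infty$, put
$$\alpha'=\max(\alpha,\alpha_c),\quad\gamma'=\max(\gamma,0),\quad\sigma=\beta+\alpha'-\alpha,\quad\Lambda=\ln\big(2+\min(n^2,1/\gamma')\big).$$

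**Algorithm 1.** Isolated objects are deleted first, and Round is always run with parameter $\alpha'$.

1. Form the clustering whose only non-empty cluster consists of the endpoints of a positive edge.
2. Find unit vectors $v_i$ that maximize $\sum_{i,j}A_{i,j}\langle v_i,v_j\rangle$ up to additive error 1. Draw a standard Gaussian vector $g$, and let $x_i$ be $\langle g,v_i\rangle/(2\sqrt\Lambda)$ clipped to $[-1,1]$. Form $\mathrm{Round}(x,V)$.
3. Find a set $U$ with $|A(U)|=\Omega(\|A\|_{\infty\to1})$. Form $\mathrm{Round}(0,U)$.
4. Let $t=\min(n,\lfloor1/(3k\sigma)\rfloor)$. If $t\ge2$, choose a set $U$ of size $t-1$ or $t$ to which Lemma 2 applies. Form $\mathrm{Round}(x,U)$ with the vector from that lemma.
5. Return the candidate with the largest value of $F_{\alpha,\beta}$.

Step 2 uses the truncated Gaussian rounding of [10]. Step 3 uses the cut-norm algorithm of Alon and Naor [1]. Above $\alpha_c$, the value gained in step 3 pays for the truncation error in step 2, which removes the factor $\log n$.

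**Theorem 2.** The best of polynomially many runs of Algorithm 1 is an $O(\Lambda(1+\sigma n)^2)$-approximation, uniformly in $\alpha$ and $\beta$.

LSPCD never decreases the objective, so it inherits this guarantee when started from the output. For $\beta=0$ and small $\gamma>0$, the ratio is $O(\log(1/\gamma))$. This dependence is optimal.

**Theorem 3.** Let $\beta=0$. There is $c>0$, depending only on $k$, such that for every sufficiently small fixed $\gamma>0$, approximating Problem 1 within $c\log(1/\gamma)$ is Unique-Games-hard under randomized reductions. For $\gamma=0$, the same holds for every constant ratio.

## 4 Hardness of Approximation

Both lower bounds start from a small homogeneous problem for which it is hard to decide whether a positive value is attainable. We then enlarge this problem into a network. A positive value grows quadratically under the enlargement. If no positive value exists, the only gain comes from sampling noise on small sets.

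### 4.1 From Templates to Networks

**Definition 1.** Let $0<q,\eta\le1$. A *template* is a symmetric rational matrix $W\in[-q,q]^{N\times N}$, whose indices we call *types*. For $y_1,\dots,y_k\in\mathbb R^N_{\ge0}$, let $s_m=\mathbf 1^\top y_m$, $s=\sum_ms_m$, and
$$\Phi(y_1,\dots,y_k)=\sum_{m,p}Q_{m,p}\,y_m^\top Wy_p-\beta\sum_ms_m^2 .$$
The template is *profitable* if $\Phi(\mathbf 1_T,0,\dots,0)\ge\eta q$ for some $T\subseteq[N]$. It is *unprofitable* if $\Phi\le-\eta qs^2$ for all $y_1,\dots,y_k\ge 0$.

To sample a network, give each object $i$ a type $\tau(i)$, using each type at least $\lfloor n/N\rfloor$ times. Draw the entries $A_{i,j}\in\{-1,0,1\}$, $i<j$, independently with mean $W_{\tau(i),\tau(j)}$ and with $\Pr(A_{i,j}\ne0)\le q$. If $q=1$, we can use only the values $\pm1$. If $W\ge0$, we can use only $0$ and $1$. Random enlargement is a known way to remove weights; Tan [20] uses it for signed bicliques. Here we need to control the error at every solution size.

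**Lemma 3.** There is a constant $C$ such that, if $qn\ge CN^4\eta^{-2}\log n$, the following hold with probability at least $1-1/n$.

(a) If $W$ is profitable, some clustering with one non-empty cluster has value at least $\eta qn^2/(8N^2)$.

(b) If $W$ is unprofitable, every clustering satisfies
$$F_{\alpha,\beta}\le\frac{Cs\log n}{\eta}-\frac{\eta qs^2}{2}\le\frac{C^2\log^2n}{2\eta^3q}.$$

### 4.2 Two Hard Templates

Reductions for signed problems usually encode conflicts by negative edges. For $\alpha>0$, a clustering can profit from these edges by separating their endpoints. We avoid this by placing all the negative weight of the template in disjoint uniform blocks. By Eq. 2, every way of splitting such a block loses value precisely when $\alpha<\alpha_c$. The positive weights carry the hard instance.

**Lemma 4.** Fix $\alpha<\alpha_c$. A 3-CNF formula with $L$ clauses can be mapped in polynomial time to a template with $q=1$ and $N,1/\eta\le L^{O(1)}$. The template is profitable if the formula is satisfiable and unprofitable otherwise.

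The proof composes Label Cover with an expander. This device is Moshkovitz's *fortification* [17], in the spectral form of Bhangale et al. [5].

For $\alpha\ge\alpha_c$, negative blocks no longer force a loss, but the size penalty still does.

**Lemma 5.** Let $\alpha\ge0$ and $\beta>0$. The conclusion of Lemma 4 holds with a nonnegative template and some $q\in[\beta,1]$ in place of $q=1$.

The two bounds in Lemma 3 differ by a factor of about $(qn)^2$. This yields both lower bounds in Theorem 1.

### 4.3 Related Objectives

Earlier work on PCD maximizes $F_{\alpha,0}/s$, which is called *polarity* when $\alpha=\alpha_c$ [7, 22]. The same threshold governs this objective.

**Corollary 1.** Fix $\alpha\geq0$. If $\alpha\ge\alpha_c$, maximizing $F_{\alpha,0}/s$ has an $\tilde O(n^{1/3})$-approximation. If $\alpha<\alpha_c$, it has no $n^{1-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

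The upper bound is a reduction to the QP-Ratio problem of Bhaskara et al. [6] that loses only a constant factor. Any better ratio for QP-Ratio therefore carries over.

The optimal quasi-clique problem maximizes $e(S)-\beta\binom{|S|}2$ in an unsigned graph, where $e(S)$ counts the edges inside $S$. A single edge is a $\binom n2$-approximation.

**Corollary 2.** For every fixed rational $\beta\in(0,1)$, the optimal quasi-clique problem has no $n^{2-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, different pairs of clusters may be given different weights.

**Proposition 1.** Fix any rational symmetric $k\times k$ matrix $Q$, and consider maximizing $\sum_{m,p}Q_{m,p}A(S_m,S_p)$ on arbitrary signed networks.

(a) If $\pi^\top Q\pi$ takes both signs as $\pi$ ranges over probability vectors, there is a constant-factor approximation.

(b) If $\pi^\top Q\pi$ never vanishes on probability vectors, there is no $n^{2-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

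The only matrices not covered are those for which $Q$ or $-Q$ lies on the boundary of the copositive cone. The family in Eq. 2 crosses this boundary at $\alpha_c$.

## 5 Conclusion

Without a size penalty, $1/(k-1)$ is the smallest fixed value of $\alpha$ at which PCD has a ratio polynomially better than $n^2$. From that value upward, the penalty costs a factor of $(1+\beta n)^2$. The lower bounds apply to all efficient methods, including LSPCD with polynomially many steps and restarts. They are worst-case bounds and do not conflict with its reported empirical performance.

We have not determined the exact logarithmic factors, the dependence on a growing $k$, or the optimal ratio when $\alpha$ tends to $\alpha_c$ from below. Lemma 5 also relies on a narrow margin around $\beta$. It remains open whether its bound survives when the algorithm is scored with a penalty that is smaller by a constant factor.

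## Appendix A: Proofs

### Proof of Lemma 1

Let $b\in\mathbb R^k$ have $\lfloor k/2\rfloor$ entries equal to $1/k$, the same number equal to $-1/k$, and any remaining entry zero. Then $b\perp\mathbf 1$ and $\|b\|^2\ge(k-1)/k^2$.

Assign each $i\in U$ independently according to the probability vector $\mathbf 1/k+x_ib$. By Eq. 2 and the zero diagonal of $A$, the expected value of $F_{\alpha,0}$ is
$$f_1=(1+\alpha)\|b\|^2\,x^\top Ax-\frac\gamma kA(U).$$
The method of conditional expectations finds a clustering of value at least $f_1$. Placing all of $U$ in one cluster gives $f_2=A(U)$. Round returns the better of the two, which proves (b).

For (a), use $\gamma\ge0$ and $1+\gamma/k=(k-1)(1+\alpha)/k$ to obtain
$$\max(f_1,f_2)\ge\frac{f_1+(\gamma/k)f_2}{1+\gamma/k}=\frac{k\|b\|^2}{k-1}\,x^\top Ax\ge\frac{x^\top Ax}k.\qquad\square$$

### Proof of Lemma 2

Take a maximal matching of nonzero edges inside $U$. Let $U_1$ be the set of matched objects and $U_2=U\setminus U_1$. There are no edges inside $U_2$. Consider two random vectors.

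For the first, independently for each matching edge $ij$, draw a uniform sign $x_i$ and put $x_j=A_{i,j}x_i$. Put $x=0$ on $U_2$. Then $\mathbb E\,x^\top Ax=|U_1|$.

For the second, draw independent uniform signs on $U_1$. For each $j\in U_2$, choose a neighbor $i\in U_1$ and put $x_j=A_{i,j}x_i$. Only the chosen edges contribute in expectation, so $\mathbb E\,x^\top Ax=2|U_2|$.

One of these expectations is at least $2|U|/3$. Conditional expectations give a vector of at least that value. $\square$

### Proof of Theorem 2

Deleting isolated objects does not change $\mathrm{OPT}$ and does not increase the claimed ratio. Write $F=F_{\alpha,\beta}$ and $F'=F_{\alpha',0}$, and let $\mathrm{OPT}'$ be the maximum of $F'$. Every clustering satisfies
$$|F-F'|\le\sigma s^2. \tag{4}$$
Let $Z$ be the largest value of $F'$ among the candidates of steps 1–3. Step 1 gives $Z\ge2$.

*The candidate of step 3.* The algorithm of [1] finds $x,y\in\{\pm1\}^n$ with $x^\top Ay=\Omega(\|A\|_{\infty\to1})$ in deterministic polynomial time. Splitting both vectors by sign gives sets $T,T'$ with $|A(T,T')|\ge x^\top Ay/4$. Since
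$$2A(T,T')=A(T\cup T')+A(T\cap T')-A(T\setminus T')-A(T'\setminus T),$$
one of the four sets on the right can serve as $U$. By Lemma 1(b) and the boundedness of $\gamma'$,
$$\gamma'\|A\|_{\infty\to1}=O(Z). \tag{5}$$

*The candidate of step 2.* Let $\mathrm{sdp}$ be the optimum of the semidefinite program. Allowing vectors of norm less than 1 does not change it, since they can be padded in mutually orthogonal directions. Assign the vector $e_m-\mathbf 1/k$ to objects of $S_m$ and the zero vector to neutral objects. Eq. 2 then gives
$$\mathrm{OPT}'\le(1+\alpha')\,\mathrm{sdp}+\gamma'\|A\|_{\infty\to1}. \tag{6}$$

Put $r=2\sqrt\Lambda$, $g_i=\langle g,v_i\rangle$ and $\bar g_i=rx_i$. With $\varphi$ the standard normal density,
$$\mathbb E(g_i-\bar g_i)^2=2\int_0^\infty u^2\varphi(r+u)\,du\le e^{-r^2/2}=e^{-2\Lambda},\qquad \mathbb E(g_i+\bar g_i)^2\le4 .$$
Grothendieck's inequality (see [1]) states that $\sum A_{i,j}\langle a_i,b_j\rangle\le2\|A\|_{\infty\to1}$ for vectors of norm at most 1 in a real Hilbert space. Applying it in $L^2$, and using the symmetry of $A$, we get
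$$\sum_{i,j}A_{i,j}\,\mathbb E[g_ig_j-\bar g_i\bar g_j]=\sum_{i,j}A_{i,j}\,\mathbb E[(g_i-\bar g_i)(g_j+\bar g_j)]\le4e^{-\Lambda}\|A\|_{\infty\to1}.$$
We have $e^{-\Lambda}\le\gamma'+n^{-2}$ and $\|A\|_{\infty\to1}\le n^2$. Lemma 1(a) and $Z>0$ give $x^\top Ax\le kZ$. Therefore
$$\mathrm{sdp}\le4k\Lambda\,\mathbb EZ+4\gamma'\|A\|_{\infty\to1}+5 .$$
Together with Eqs. 5 and 6, this shows $\mathrm{OPT}'=O(\Lambda)\,\mathbb EZ$.

*The candidate of step 4.* Suppose $t\ge2$. Start from $U=\emptyset$. While $|U|\le t-2$, add an object outside $U$ together with one of its neighbors. This produces the required set. By Lemmas 1 and 2 and Eq. 4, the candidate has
$$F\ge\frac{2|U|}{3k}-\sigma|U|^2\ge\frac{|U|}{3k}\ge\frac t{6k}.$$
If $t<2$, then $\sigma>1/(6k)$, and step 1 gives $F\ge2-4\bar\beta$. In both cases, the value $Y$ of the returned clustering satisfies $Y=\Omega(n/(1+\sigma n))$. Hence $\sigma n^2=O((1+\sigma n)^2)\,Y$.

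*Combining the bounds.* Eq. 4 gives $Z\le Y+\sigma n^2$ and
$$\mathrm{OPT}\le\mathrm{OPT}'+\sigma n^2=O(\Lambda)(\mathbb EY+\sigma n^2)\le\rho\,\mathbb EY,$$
where $\rho=O(\Lambda(1+\sigma n)^2)$. Since $0\le Y\le\mathrm{OPT}$, one run attains $\mathrm{OPT}/(2\rho)$ with probability at least $1/(2\rho)$. Thus $O(\rho)$ runs suffice. $\square$

### Proof of Theorem 3

Khot and O'Donnell [15] prove the following for an absolute constant $C_0$ and all sufficiently small $\varepsilon>0$. It is Unique-Games-hard to distinguish weighted graphs whose maximum cut fraction is at least $1/2+\varepsilon$ from those where it is at most $1/2+C_0\varepsilon/\log(1/\varepsilon)$.

To remove the weights from an $N$-vertex graph, scale the largest weight to 1, replace each vertex by $N^4$ copies, and keep each pair with probability equal to its weight. Copying preserves the maximum cut fraction by multilinearity. By Hoeffding's inequality and a union bound, sampling changes every cut and the total weight by $O(N^{7.5})$ with high probability. The total weight is at least $N^8$, so the fraction changes by $o(1)$.

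Make all edges negative. Let $\mu=\sum_{i,j}|A_{i,j}|$ and $\mathrm{qp}=\max_{x\in\{\pm1\}^n}x^\top Ax$. The two cases give $\mathrm{qp}\ge\varepsilon\mu$ and $\mathrm{qp}\le3C_0\varepsilon\mu/\log(1/\varepsilon)$, respectively. By multilinearity, $\mathrm{qp}$ is also the maximum over $[-1,1]^n$. Lemma 1 and Eq. 3 therefore imply
$$\mathrm{qp}/k\le\mathrm{OPT}\le k(1+\alpha)\,\mathrm{qp}+\gamma\mu .$$
If $0\le\gamma\le\varepsilon^2$, the two cases differ by a factor $\Omega(\log(1/\varepsilon))$. Adding a disjoint positive edge, as our convention requires, changes $\mathrm{OPT}$ by $2=o(\mu)$. Take $\varepsilon=\sqrt\gamma$ when $\gamma>0$, and take $\varepsilon$ arbitrarily small when $\gamma=0$. $\square$

### Proof of Lemma 3

Fix a clustering with $s\ge1$, and let $y_m$ count the objects of each type in $S_m$. Write $F=F_{\alpha,\beta}$. The quantities $\mathbb EF$ and $\Phi(y_1,\dots,y_k)$ differ only by the $s$ missing diagonal terms, and hence by $O(s)$.

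The difference $F-\mathbb EF$ is a sum of independent centered terms of size $O(1)$ and total variance $O(qs^2)$. By Bernstein's inequality [9], its absolute value is $O(\sqrt{qs^2u}+u)$ except with probability $2e^{-u}$. Take $u=s\ln(kn^3)$. There are at most $(kn)^s$ clusterings with $s$ non-neutral objects, so the total failure probability is at most $\sum_{s\ge1}2n^{-2s}\le1/n$.

Outside the failure event, the AM–GM inequality gives a constant $C_1$ such that, for all clusterings and all $\theta\in(0,1]$,
$$|F-\Phi|=O\big(\sqrt{qs^3\log n}+s\log n\big)\le\theta qs^2+\frac{C_1s\log n}\theta. \tag{7}$$

For (a), place $\lfloor n/N\rfloor\ge n/(2N)$ objects of each type in $T$ into $S_1$. By homogeneity, $\Phi\ge\eta qn^2/(4N^2)$. Take $\theta=\eta/(16N^2)$ and $C\ge256C_1$. Since $s\le n$, each term on the right of Eq. 7 is at most $\eta qn^2/(16N^2)$.

For (b), take $\theta=\eta/2$ to obtain the first inequality. Maximizing over $s$ gives the second. $\square$

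### Proof of Lemma 4

Let $\lambda=-\gamma/k>0$ and $\delta=\lambda^2/32$. By Eq. 2,
$$Q_{m,p}\le1\quad\text{and}\quad\omega^\top Q\omega\ge\lambda(\mathbf 1^\top\omega)^2\ \text{ for all }\omega\in\mathbb R^k_{\ge0}. \tag{8}$$

*Label Cover.* We use the following standard result [3, 13, 19]. For each fixed $\delta>0$, a 3-CNF formula can be mapped in polynomial time to a bipartite graph with constant left degree $d_1$ and constant right degree $d_2$. Each edge carries a set of allowed label pairs from a constant-size alphabet $\Sigma$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.

Replace each left vertex by $d_1$ copies and each right vertex by $d_2$ copies, and join all copies of adjacent vertices by the original constraint. Both guarantees persist; for the second, label each original vertex as a random one of its copies. The new graph is $d$-regular with $d=d_1d_2$. Call its vertex set $[h]$. Define a symmetric matrix $R$ on $[h]\times\Sigma$ by setting $R_{(u,a),(v,a')}=1/d$ if $uv$ is an edge that allows $(a,a')$, and $0$ otherwise.

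We also use a symmetric doubly stochastic rational $h\times h$ matrix $X$ with a constant number of nonzero entries per row and
$$\|Xw\|^2\le\delta\|w\|^2\quad\text{for all }w\perp\mathbf 1 .$$
A constant power of the lazy random walk on an explicit constant-degree expander has these properties [14].

*The template.* A type is a pair $(u,f)$, where $u\in[h]$ and $f$ labels the set $\Gamma(u)=\{v:X_{v,u}>0\}$. There are $O(h)$ types. Let $M_{(v,a),(u,f)}=X_{v,u}$ if $v\in\Gamma(u)$ and $f(v)=a$, and let it be $0$ otherwise. Define
$$H=M^\top RM,\qquad P_{(u,f),(u',f')}=\mathbf 1[u=u'],\qquad W=\tfrac12H-\tfrac14P+\beta J .$$
The columns of $M$ are probability vectors, so the entries of $H$ lie in $[0,1]$ and those of $W$ lie in $[-1,1]$. Put $q=1$ and $\eta=\lambda/(8h)$.

*Satisfiable case.* Let $\ell$ satisfy every edge, and let $T=\{(u,\ell|_{\Gamma(u)}):u\in[h]\}$. The rows of $X$ sum to 1, so $M\mathbf 1_T$ is the indicator of $\{(v,\ell(v)):v\in[h]\}$. Thus $\mathbf 1_T^\top H\mathbf 1_T=\mathbf 1_T^\top P\mathbf 1_T=h$. The terms containing $\beta$ cancel, and $\Phi(\mathbf 1_T,0,\dots,0)=h/4\ge\eta$.

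*Unsatisfiable case.* Given $y_1,\dots,y_k\ge0$, let $y=\sum_my_m$ and $w_u=\sum_fy_{(u,f)}$. We claim that
$$y^\top Hy\le\sqrt{2\delta}\,\|w\|^2. \tag{9}$$
Put $z=Xw$. Since $\sum_a(My)_{(v,a)}=z_v$, we can write $(My)_{(v,a)}=z_v\mu_v(a)$ for probability distributions $\mu_v$ on $\Sigma$. Then $y^\top Hy=z^\top\bar Rz$, where
$$\bar R_{u,v}=\sum_{a,a'}\mu_u(a)\mu_v(a')R_{(u,a),(v,a')}.$$

The matrix $\bar R$ is symmetric and nonnegative with row sums at most 1, so its operator norm is at most 1. The quantity $\mathbf 1^\top\bar R\mathbf 1/h$ is the expected fraction of edges satisfied when labels are drawn independently from the $\mu_v$. It is therefore at most $\delta$. As the row sums lie in $[0,1]$, we get $\|\bar R\mathbf 1\|^2\le\delta h$.

Write $w=\bar w\mathbf 1+w^\perp$ with $w^\perp\perp\mathbf 1$. Then $z=\bar w\mathbf 1+Xw^\perp$, so
$$\|\bar Rz\|\le\sqrt\delta\,\big(\bar w\sqrt h+\|w^\perp\|\big)\le\sqrt{2\delta}\,\|w\|.$$
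Since $\|z\|\le\|w\|$, Eq. 9 follows.

We now bound the three parts of $\Phi$. Because $H$ is entrywise nonnegative, Eqs. 8 and 9 give
$$\sum_{m,p}Q_{m,p}\,y_m^\top Hy_p\le y^\top Hy\le\frac\lambda4\|w\|^2 .$$
Let $\omega_u\in\mathbb R^k_{\ge0}$ have $m$-th entry $\sum_f(y_m)_{(u,f)}$. Its entries sum to $w_u$, so Eq. 8 gives
$$\sum_{m,p}Q_{m,p}\,y_m^\top Py_p=\sum_u\omega_u^\top Q\omega_u\ge\lambda\|w\|^2 .$$
The terms containing $\beta$ sum to $-\alpha\beta\sum_{m\ne p}s_ms_p\le0$. Since $\mathbf 1^\top w=s$, we conclude that
$$\Phi\le\Big(\frac\lambda8-\frac\lambda4\Big)\|w\|^2\le-\frac{\lambda s^2}{8h}=-\eta s^2.\qquad\square$$

### Proof of Lemma 5

Reduce the formula to deciding whether an $N$-vertex graph with adjacency matrix $B$ has a clique of size $r$, where $3\le r\le N$. Put
$$\kappa=1-\frac1{2r}-\frac1{2(r-1)},\qquad q=\frac\beta\kappa,\qquad W=qB,\qquad\eta=\frac1{2kN^2}.$$
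Since $1/2<\kappa<1$, we have $\beta\le q\le1$. If $T$ is a clique of size $r$, then
$$\Phi(\mathbf 1_T,0,\dots,0)=qr^2\Big(1-\frac1r-\kappa\Big)=\frac{qr}{2(r-1)}\ge\eta q .$$
If there is no such clique, the Motzkin–Straus theorem [18] gives $y^\top By\le(1-\frac1{r-1})(\mathbf 1^\top y)^2$ for all $y\ge0$. The inter-cluster terms of $\Phi$ are nonpositive, so
$$\Phi\le q\Big(1-\frac1{r-1}-\kappa\Big)\sum_ms_m^2=-\frac q{2r(r-1)}\sum_ms_m^2\le-\eta qs^2.\qquad\square$$

### Proof of Theorem 1

For $\alpha\ge\alpha_c$, part (a) follows from Theorem 2. For $\alpha<\alpha_c$, we have $\mathrm{OPT}\le n^2$, and a positive edge earns at least $2-4\bar\beta$.

For the lower bounds, take a formula with $L\ge2$ distinct clauses. Use Lemma 4 if $\alpha<\alpha_c$ and Lemma 5 otherwise. In both cases $N,1/\eta\le L^{O(1)}$, and $qn\ge D/2$ whenever $D\ge2$. The two bounds of Lemma 3 have ratio
$$\frac{\eta^4(qn)^2}{4C^2N^2\log^2n}.$$
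Hence there is a constant $K_0$ with the following property. Whenever $D\ge(L\log n)^{K_0}$, Lemma 3 applies and this ratio exceeds $D^2/(L\log n)^{K_0}$.

An algorithm with ratio at most $D^2/(L\log n)^{K_0}$ then decides satisfiability with bounded error in time polynomial in $n$. We sample the network, run the algorithm, and accept if its value exceeds the bound in Lemma 3(b). In the satisfiable case, Lemma 3(a) also ensures that the network has a positive edge.

For (b), assume $\varepsilon\le1$ and take $n$ to be a sufficiently large fixed power of $L$. Then $D^\varepsilon\ge n^{b\varepsilon}\ge(L\log n)^{K_0}$ for large $L$, so 3-SAT would be in BPP.

For (c), take $n=2^{\lceil L^{1/4}\rceil}$ and $K=5K_0$, so that $(L\log n)^{K_0}\le\log^Kn$. A formula on $v$ variables has $L=O(v^3)$. The running time would be $2^{O(v^{3/4})}$, contradicting rETH. $\square$

### Proof of Corollary 1

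Let $\alpha<\alpha_c$, and apply Lemmas 3 and 4 with $\beta=0$. The maximum of $F_{\alpha,0}/s$ is at least $\eta n/(8N^2)$ in the satisfiable case and at most $C\log n/\eta$ otherwise. Taking $n$ to be a large power of $L$ proves hardness.

Let $\alpha\ge\alpha_c$. Write $\mathrm{qpr}(A)$ for the maximum of $x^\top Ax/\|x\|^2$ over nonzero $x\in\{-1,0,1\}^n$. This problem has an $\tilde O(n^{1/3})$-approximation for every matrix with zero diagonal [6, Theorem 2.5]. By multilinearity, each $z_m$ in Eq. 3 satisfies $z_m^\top Az_m\le s\cdot\mathrm{qpr}(A)$. Hence
$$F_{\alpha,0}/s\le k(1+\alpha)\,\mathrm{qpr}(A)+\frac\gamma k\,\mathrm{qpr}(-A).$$

Run the algorithm of [6] on $A$ and on $-A$. Applying Lemma 1(a) to the first solution and its support preserves a $1/k$ fraction of its value. Let the second solution $x$ have positive and negative supports $U^+$ and $U^-$. Since
$$x^\top Ax=2A(U^+)+2A(U^-)-A(U^+\cup U^-),$$
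one of these three sets has $|A(U)|\ge|x^\top Ax|/5$. Lemma 1(b) then preserves an $\Omega(\gamma)$ fraction of the value of $x$. The better of the two clusterings has the claimed ratio. $\square$

### Proof of Corollary 2

The proofs of Lemmas 3 and 5 also hold for $k=1$. They allow any fixed $\beta<1$ provided that $\kappa\ge\beta$. We ensure this by adding a constant number of universal vertices to the clique instance and increasing $r$ by the same number.

Twice the quasi-clique objective equals $A(S)-\beta s^2+\beta s$. The extra term $\beta s$ is nonnegative, so Lemma 3(a) is unaffected. In Lemma 3(b), it is absorbed by increasing $C$. The proof of Theorem 1(b) now applies with $D=\Theta(n)$. $\square$

### Proof of Proposition 1

For (a), the optimum is at most $k^2\max_{m,p}|Q_{m,p}|\cdot\|A\|_{\infty\to1}$. Find $U$ as in step 3 of Algorithm 1. Fix two rational probability vectors on which $\pi^\top Q\pi$ has opposite signs, and use the one whose sign matches that of $A(U)$. Assigning the objects of $U$ independently according to it earns $\pi^\top Q\pi\cdot A(U)=\Omega(\|A\|_{\infty\to1})$ in expectation. Conditional expectations make this deterministic.

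For (b), the form has constant sign on the simplex. Replacing $(Q,A)$ by $(-Q,-A)$ if necessary, and rescaling, we may assume that it is positive and that the largest entry of $Q$ is 1. Then Eq. 8 holds for some rational $\lambda\in(0,1]$, and $Q_{1,1}\ge\lambda$.

With $\beta=0$, the unsatisfiable case of Lemma 4 uses no property of $Q$ other than Eq. 8. The satisfiable case gives $Q_{1,1}h/4\ge\eta$. Lemma 3 uses only that the entries of $Q$ are bounded. The proof of Theorem 1(b) therefore applies with $D=n$. $\square$
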